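\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\lp}{\underline{\mathbb{P}}}
\newcommand{\up}{\overline{\mathbb{P}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\If}{\mathrel{:\!-}}
\newcommand{\Not}{\mathbf{not}\;}
\newcommand{\plp}{\textsc{plp}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{On the Complexity of the Credal Semantics:\\ Unbounded Arity, Approximations, and Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference in probabilistic logic programs under the credal semantics. The known classification covers exact inference in function-free programs of bounded predicate arity; we lift all three restrictions. Without a bound on arity, inference is $\s{PEXP}^{\s{NP}}$-complete, already for programs made of one rule, one probabilistic fact and four facts. This settles a conjecture of Cozman and Mau\'a. Disjunctive heads raise the complexity by one level. We then classify approximate inference, where evidence makes a difference that exact inference does not reveal: for propositional normal programs, approximating a lower probability is complete for the promise class $\s{coAM}$ without evidence, and for $\s{SBP}^{\s{NP}}$ with evidence. Finally, we show that with function symbols the lower probability is still infinitely monotone, inference is $\Pi^1_1$-complete, and consistency checking is $\Pi^1_2$-complete.
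\end{abstract}

\section{Introduction}

A simple way to add uncertainty to a logic program is to let independent coin tosses decide which facts are present (Poole, 1993; Sato, 1995). When negation occurs in cycles, the tosses need not determine a single stable model. For instance, take
\[
0.4::\s{job}. \qquad \s{ann}\If\s{job},\Not\s{bob}. \qquad \s{bob}\If\s{job},\Not\s{ann}.
\]
If there is a job then exactly one of two people does it, but the program does not say who. The \emph{credal semantics}, due to Lukasiewicz (2007), admits every way of spreading probability over the stable models. Here $\s{ann}$ has lower probability $0$ and upper probability $0.4$.

Cozman and Mau\'a (2017) proved that such lower probabilities are infinitely monotone. Their main complexity theorem for this semantics (Theorem~26) states that comparing a conditional lower probability with a threshold is $\s{PP}^{\s{NP}}$-complete for propositional programs and for fixed programs, and $\s{PP}^{\s{NP}^{\s{NP}}}$-complete for programs of bounded arity. The one missing entry in their classification concerns unbounded arity. They conjectured that it requires exponential-time counting machines, and they also left open the matching question on consistency. Disjunction, approximability and function symbols appear in their list of future work.

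Later work enlarged the language in other directions. Mau\'a and Cozman (2020) treat disjunction and aggregates, again for propositional and bounded-arity programs; Cozman and Mau\'a (2020) study expressivity; Azzolini et al.\ (2026) add weak constraints. There are also sampling algorithms (Azzolini et al., 2023). As far as we know, no completeness results have been given for unbounded arity, for approximations, or for function symbols. This paper provides them.

We first show that inference without a bound on arity is $\s{PEXP}^{\s{NP}}$-complete, and that consistency checking is $\s{coNEXP}^{\s{NP}}$-complete. Each goes up one level with disjunctive heads. We also locate the source of the counting: if probabilistic facts have a bounded number of variables, inference is no harder than logical reasoning.

We then turn to approximations. Exact inference has the same complexity with and without evidence, and the same complexity for lower and upper probabilities. Approximate inference gets a different class in each of these four cases. One consequence is that a randomized polynomial-time algorithm with a SAT oracle can estimate unconditional lower probabilities of propositional normal programs, but cannot estimate conditional ones within any fixed error below $1/2$ unless the polynomial hierarchy collapses.

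Section~\ref{sec:background} reviews the necessary concepts, and Section~\ref{sec:encoding} develops the encoding behind our hardness proofs. The main results are in Section~\ref{sec:exact} (unbounded arity), Section~\ref{sec:approx} (approximations) and Section~\ref{sec:functions} (function symbols). Section~\ref{sec:conclusion} collects them in a table.

\section{Background}\label{sec:background}

\subsection{Probabilistic logic programs: syntax and semantics}

A \emph{disjunctive program} is a finite set of rules
\[
A_1\vee\dots\vee A_h \If B_1,\dots,B_m,\Not B_{m+1},\dots,\Not B_n.
\]
where $h\geq1$ and the $A_i$ and $B_i$ are atoms. It is \emph{normal} if $h=1$ in every rule. Until Section~\ref{sec:functions}, terms are constants or variables. An interpretation $I$ is a set of ground atoms. The \emph{reduct} of a program by $I$ is obtained by grounding it, deleting the rules with a subgoal $\Not B$ such that $B\in I$, and erasing the remaining negative subgoals. We call $I$ a \emph{stable model} if it is an inclusion-minimal model of its reduct.

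A \emph{probabilistic logic program} (\plp) also has finitely many probabilistic facts $\alpha::A$, with $\alpha$ rational. Each grounding of $A$ is added to the program with probability $\alpha$, independently. A \emph{total choice} $\theta$ records the outcomes. We write $\pi$ for the product measure on total choices, and $\Gamma(\theta)$ for the set of stable models of the program selected by $\theta$. The \plp\ is \emph{consistent} if no $\Gamma(\theta)$ is empty. A \emph{probability model} is a probability measure $\mathbb{P}$ on pairs $(\theta,I)$ that has marginal $\pi$ and gives probability one to $I\in\Gamma(\theta)$.

Let $\Q$ and $\E$ be Boolean formulas over ground atoms. The evidence $\E$ is \emph{possible} if $\mathbb{P}(\E)>0$ for some probability model. The infimum and supremum of $\mathbb{P}(\Q|\E)$ over such models are denoted by $\lp(\Q|\E)$ and $\up(\Q|\E)$. Thus $\up(\Q|\E)=1-\lp(\neg\Q|\E)$. Define
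\begin{align*}
a&=\pi\{\theta:\forall I\in\Gamma(\theta),\ I\models\Q\wedge\E\}, &
b&=\pi\{\theta:\exists I\in\Gamma(\theta),\ I\models\Q\wedge\E\},\\
c&=\pi\{\theta:\forall I\in\Gamma(\theta),\ I\models\neg\Q\wedge\E\}, &
d&=\pi\{\theta:\exists I\in\Gamma(\theta),\ I\models\neg\Q\wedge\E\}.
\end{align*}
For a consistent \plp, $\E$ is possible iff $b+d>0$, and then (Cozman \& Mau\'a, 2017, Section~5)
\begin{equation}\label{eq:bayes}
\lp(\Q|\E)=\begin{cases}a/(a+d)&\text{if }d>0,\\1&\text{if }d=0,\end{cases}
\qquad
\up(\Q|\E)=\begin{cases}b/(b+c)&\text{if }b>0,\\0&\text{if }b=0.\end{cases}
\end{equation}
Without evidence, $\lp(\Q)=a$ and $\up(\Q)=b$.

\subsection{Complexity theory: counting and sampling with oracles}

We abbreviate the classes $\Sigma_k^{\s{P}}$ and $\Pi_k^{\s{P}}$ of the polynomial hierarchy to $\Sigma_k$ and $\Pi_k$. The complexity of a predicate is measured in the total length of its arguments. Our problems may come with a promise on their inputs, and our classes are classes of promise problems. Until Section~\ref{sec:functions}, completeness refers to polynomial-time many-one reductions.

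We work at two \emph{scales}. A \emph{bound} is a positive integer function of the input length $n$ whose binary value is computable in time $n^{O(1)}$. It is at most $n^{O(1)}$ at the polynomial scale, and at most $2^{n^{O(1)}}$ at the exponential scale. The input is denoted by $x$; the lengths of the strings $r,y,z,u$ are given by bounds. For $k\geq1$, we use three classes at the polynomial scale.
\begin{itemize}
\item $\s{PP}^{\Sigma_k}$: a probabilistic machine with a $\Sigma_k$ oracle, running within a bound, accepts with probability above $1/2$ on YES instances, and at most $1/2$ on NO instances.
\item $\s{SBP}^{\Sigma_k}$: such a machine accepts with probability at least $2^{-t(x)}$ on YES instances and at most $2^{-t(x)-1}$ on NO instances, where $t(x)$ can be computed in unary within a bound. This is the relativized form of a class of B\"ohler et al.\ (2006). It contains $\Sigma_{k+1}$, since a witness can be drawn at random.
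\item $\s{BP}\cdot\Pi_k$: there is a $\Pi_k$ predicate $\Phi$ such that $\Pr_r[\Phi(x,r)]$ is at least $2/3$ on YES instances and at most $1/3$ on NO instances. For $k=1$ this is $\s{coAM}$.
\end{itemize}
At the exponential scale, the same definitions give $\s{PEXP}^{\Sigma_k}$, $\s{SBEXP}^{\Sigma_k}$ and $\s{BPEXP}\cdot\Pi_k$. There, random strings and oracle queries may be exponentially long. We also use $\Sigma_k^{\s{EXP}}=\s{NEXP}^{\Sigma_{k-1}}$ and its complement $\Pi_k^{\s{EXP}}$. Equivalently, these two classes are defined by $k$ alternating quantifiers over exponentially long strings, followed by a polynomial-time predicate.

The next lemma replaces an oracle with a predicate. It is the least-witness argument behind Toda's identity $\#\s{P}^{\s{NP}}=\#\cdot\s{coNP}$ (see Hemaspaandra \& Vollmer, 1995).

\begin{Lemma}\label{lem:transcript}
Suppose a probabilistic machine with a $\Sigma_k$ oracle runs within a bound and accepts $x$ with probability $p(x)$. Then there are a bound $s$ of the same scale and a $\Pi_k$ predicate $\Phi$ such that $\Pr_r[\Phi(x,r)]=2^{-s}p(x)$. The length of $r$ can be any sufficiently large bound.
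\end{Lemma}
\begin{proof}
Write the oracle as $\{q:\exists w\,V(q,w)\}$, where $V$ is in $\Pi_{k-1}$ and $|w|$ is a fixed polynomial in $|q|$. The \emph{transcript} of a run lists the oracle answers, together with the lexicographically least witness for each positive answer. Encode it in fields of fixed width, with zeros in all unused positions, so that its length is a bound $s$.

Read $r$ as the random bits of the machine, followed by $s$ bits of alleged transcript, followed by ignored bits. The predicate $\Phi$ simulates the machine with the alleged answers, and checks the format and acceptance. For a negative answer it checks $\forall w\,\neg V(q,w)$. For a positive answer with witness $w$ it checks $V(q,w)\wedge\forall w'<w\,\neg V(q,w')$. All these conditions are in $\Pi_k$. By induction on the queries, only the true transcript passes them, and it is drawn with probability $2^{-s}$.
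\end{proof}

\section{Encoding computations with probabilistic logic programs}\label{sec:encoding}

We consider six \emph{families} of \plp s, and give each a scale and a \emph{level} $k$. ``Bounded arity'' refers to any fixed bound of at least three.
\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
 & Propositional & Bounded arity & Unbounded arity\\\hline\hline
Scale & polynomial & polynomial & exponential\\\hline
Level, normal programs & 1 & 2 & 1\\\hline
Level, disjunctive programs & 2 & 3 & 2\\\hline
\end{tabular}
\end{center}
The level comes from logical reasoning. Whether some member of $\Gamma(\theta)$ satisfies a given formula is a $\Sigma_k$ predicate, once the input is padded to a suitable bound. For the first two columns this is the known complexity of brave reasoning (Eiter \& Gottlob, 1995; Eiter et al., 2007). The third column follows from the first by grounding.

We need a converse that controls all the stable models of each total choice. Two standard devices will be used.

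The first is the tableau circuit of a polynomial-time predicate $R$ (Papadimitriou, 1994, Section~20.1). For each $x$ there is a circuit $C_x$ of binary NAND gates that computes $R(x,r,y,\dots)$ from the bits of $r,y,\dots$, and whose output is a gate. Its nodes are named by strings in $\{0,1\}^m$, with $m$ polynomial in $|x|$. Given $x$, we can compute in polynomial time the role of any name, the predecessors of any gate, and the names of the output and of any input. At the polynomial scale we can write out the whole circuit.

The second device places a polynomial-size NAND circuit $D$ in the body of a rule. Simulations of this kind go back to Kolaitis and Papadimitriou (1991), Eiter et al.\ (1997), and, for single rules, Gottlob and Papadimitriou (2003). Take the facts
\begin{equation}\label{eq:nand}
\s{nand}(0,0,1).\quad\s{nand}(0,1,1).\quad\s{nand}(1,0,1).\quad\s{nand}(1,1,0).
\end{equation}
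Use variables $\mathbf{X}$ for the inputs of $D$, and a fresh variable for each gate. Let $\langle D\rangle(\mathbf{X})$ be the list with one $\s{nand}$ subgoal per gate, where the output variable is replaced by $1$. For given Boolean values of $\mathbf{X}$, some grounding of this list is true iff $D$ accepts those values. No other rule will have $\s{nand}$ in its head, so these subgoals can be evaluated away after grounding.

\begin{Example}
The list $\s{nand}(X,Y,A),\s{nand}(X,A,B),\s{nand}(Y,A,C),\s{nand}(B,C,1)$ expresses $X\neq Y$. If we add it to the body of $\s{wins}(X)\If\Not\s{wins}(Y)$, the ground rules that remain are $\s{wins}(0)\If\Not\s{wins}(1)$ and $\s{wins}(1)\If\Not\s{wins}(0)$. There are two stable models. \hfill$\Box$
\end{Example}

\begin{Lemma}\label{lem:encoding}
Fix a family of level $k$ and a $\Pi_{k-1}$ predicate $\Psi(x,r,y)$, with lengths at the scale of the family. From $x$ we can build in polynomial time a consistent \plp\ in the family, and ground atoms $\s{first}$ and $\s{goal}$, such that:
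\begin{enumerate}
\item[(i)] each total choice $\theta$ determines a string $r(\theta)$; this string is uniformly distributed, and its first bit is the truth value of $\s{first}$ throughout $\Gamma(\theta)$;
\item[(ii)] the truth values taken by $\s{goal}$ on $\Gamma(\theta)$ are exactly those taken by $\Psi(x,r(\theta),y)$ as $y$ varies.
\end{enumerate}
For normal programs of unbounded arity, the \plp\ consists of the facts~\eqref{eq:nand}, one rule, and one probabilistic fact.
\end{Lemma}
\begin{proof}
\emph{Normal programs, $k=1$.} Let $C_x$ compute $\Psi$. Give each $y$-input a new node, its \emph{twin}. By prefixing two bits to all names, arrange that the name of a node starts with $0$ iff the node is an $r$-input. Say that there is a \emph{move} from $v$ to $v'$ if $v$ is a gate with predecessor $v'$, or if one of them is the twin of the other. This relation is decidable in polynomial time, so we can build a polynomial-size circuit $D$ for it. The \plp\ is~\eqref{eq:nand} together with
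\[
0.5::\s{wins}(0,\mathbf{X}).\qquad
\s{wins}(1,\mathbf{X})\If\langle D\rangle(1,\mathbf{X},\mathbf{Y}),\Not\s{wins}(\mathbf{Y}).
\]
After evaluation of $\s{nand}$, there is a ground rule $\s{wins}(v)\If\Not\s{wins}(v')$ for each move. Every reduct is therefore a set of facts. So $I$ is stable iff it agrees with $\theta$ on names that start with $0$ and, for every other name $v$,
\[
\s{wins}(v)\in I\iff\s{wins}(v')\notin I\text{ for some move from $v$ to $v'$}.
\]
This says that twins have opposite values, that each gate is the NAND of its predecessors, and that unused names starting with $1$ are false. Let $r(\theta)$ be the values of the $r$-inputs. There is then exactly one stable model for each $y$, and it evaluates $C_x$ on $(r(\theta),y)$. Take as $\s{first}$ and $\s{goal}$ the atoms of the first $r$-input and of the output.

For propositional programs, write out the ground rules, with one probabilistic fact per $r$-input.

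\emph{Normal programs of bounded arity, $k=2$.} Write $\Psi$ as $\neg\exists z\,R(x,r,y,z)$, and let $C_x$ compute $R$. Use its input nodes as constants. For each $r$-input $v$, introduce
\begin{equation}\label{eq:coins}
0.5::\s{coin}(v).\qquad\s{val}(v,1)\If\s{coin}(v).\qquad\s{val}(v,0)\If\Not\s{coin}(v).
\end{equation}
These coins define $r(\theta)$ and $\s{first}$. For each $y$-input $v$, introduce $\s{val}(v,1)\If\Not\s{val}(v,0)$ and $\s{val}(v,0)\If\Not\s{val}(v,1)$. With $v_1,\dots,v_j$ listing the $r$- and $y$-inputs, add~\eqref{eq:nand} and
\[
\s{bad}\If\s{val}(v_1,V_1),\dots,\s{val}(v_j,V_j),\langle C_x\rangle(\mathbf{V},\mathbf{Z}).\qquad
\s{goal}\If\Not\s{bad}.
\]
Again there is one stable model for each $y$. It contains $\s{bad}$ iff $\exists z\,R(x,r(\theta),y,z)$.

\emph{Disjunctive programs.} We use the saturation technique of Eiter and Gottlob (1995). Write $\Psi$ as $\forall z\,R'(x,r,y,z)$. Here $R'=R$ if $k=2$, and $R'=\exists u\,R$ if $k=3$, for a polynomial-time predicate $R$ computed by $C_x$. Take~\eqref{eq:coins} for the $r$-inputs, and add
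\[
\begin{array}{ll}
\s{val}(v,0)\vee\s{val}(v,1). & \text{for each $y$-input and each $z$-input $v$,}\\
\s{val}(v,0)\If\s{goal}.\quad\s{val}(v,1)\If\s{goal}. & \text{for each $z$-input $v$.}
\end{array}
\]
Next add \emph{evaluation rules}. If $k=2$, these are $\s{goal}\If\s{val}(o,1)$ for the output $o$, and
\[
\s{val}(v,1-ij)\If\s{val}(v',i),\s{val}(v'',j).
\]
for all $i,j\in\{0,1\}$ and each gate $v$ with predecessors $v',v''$. If $k=3$, they are~\eqref{eq:nand} and
\[
\s{goal}\If\s{val}(v_1,V_1),\dots,\s{val}(v_j,V_j),\langle C_x\rangle(\mathbf{V},\mathbf{U}).
\]
where $v_1,\dots,v_j$ list the $r$-, $y$- and $z$-inputs.

At the polynomial scale this program can be written out. At the exponential scale $k=2$, and the ground rules have a constant number of shapes. For each shape we write one rule, with tuples of variables in place of names, and with extra subgoals $\langle D\rangle$ for a circuit $D$ that recognizes the appropriate names. We add~\eqref{eq:nand} and $0.5::\s{coin}(\mathbf{X})$; the superfluous coins have no effect.

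Fix $\theta$. Negation is applied only to coins, whose values are fixed by $\theta$. Hence $\Gamma(\theta)$ is the set of minimal models of a single negation-free program. Take the facts, the chosen coins, and the $\s{val}$ atoms describing $r(\theta),y,z$, and let $I_{y,z}$ be their closure under the evaluation rules. Then $\s{goal}\in I_{y,z}$ iff $R'(x,r(\theta),y,z)$. Define $I_y^*$ in the same way, but starting with $\s{goal}$ and with both values of every $z$-input.

Each $I^*_y$ is a model, and so is each $I_{y,z}$ that omits $\s{goal}$. Every model contains some $I_{y,z}$, and it contains $I_y^*$ if $\s{goal}\in I_{y,z}$. So every minimal model is of one of these two kinds. There are two cases for each $y$.
\begin{itemize}
\item If $\Psi$ holds at $y$, every $I_{y,z}$ contains $\s{goal}$. A model inside $I_y^*$ contains one of them, so it equals $I_y^*$. Thus $I_y^*$ is the only minimal model for this $y$.
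\item If $\Psi$ fails at $y$, some $I_{y,z}$ omits $\s{goal}$. This set is a minimal model, because a model inside it must select the same $y$ and $z$. It is properly contained in $I_y^*$, so $I_y^*$ is not minimal.
\end{itemize}
This proves (ii) and consistency.
\end{proof}

Every $\Pi_k$ predicate $\Phi(x,r)$ can be written as $\forall y\,\neg\Psi(x,r,y)$ with $\Psi$ in $\Pi_{k-1}$. For the resulting \plp,
\begin{equation}\label{eq:transfer}
\lp(\neg\s{goal})=1-\up(\s{goal})=\Pr_r[\Phi(x,r)].
\end{equation}

\section{The complexity of inferences: unbounded arity}\label{sec:exact}

The \emph{lower version} of inference is the following problem:
\begin{description}
\item[Input:] A consistent \plp, conjunctions $\Q$ and $\E$ of ground literals, and a rational $\gamma\in[0,1]$.
\item[Output:] YES if $\E$ is possible and $\lp(\Q|\E)>\gamma$; NO otherwise.
\end{description}
The \emph{upper version} has $\up$ in place of $\lp$.

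\begin{Theorem}\label{thm:exact}
Without a bound on arity, both versions of inference are $\s{PEXP}^{\s{NP}}$-complete for normal \plp s, and $\s{PEXP}^{\Sigma_2}$-complete for disjunctive \plp s. Hardness holds when $\gamma=1/2$, $\Q$ is a single literal, and there is no evidence. In the normal case it holds for \plp s made of one rule, one probabilistic fact, and the four facts~\eqref{eq:nand}.
\end{Theorem}
\begin{proof}
Let $k\in\{1,2\}$ be the level.

For membership, let the ground probabilistic facts have probabilities $\mu_i/\nu_i$. Put $W=\prod_i\nu_i$ and $\ell=\lceil\log_2W\rceil$, so $\ell$ is at most exponential. A \emph{seed} is a string in $\{0,1\}^\ell$ that denotes an integer below $W$. Expand a seed into mixed-radix digits $\rho_i<\nu_i$, and keep the $i$th fact iff $\rho_i<\mu_i$. Each total choice $\theta$ then has exactly $W\pi(\theta)$ seeds.

Let $S_a,S_b,S_c,S_d$ be the sets of seeds of the total choices counted in $a,b,c,d$. Their sizes are $Wa,Wb,Wc,Wd$. On padded inputs, membership in $S_b$ or $S_d$ is in $\Sigma_k$, and membership in $S_a$ or $S_c$ is in $\Pi_k$. Moreover $S_a\cap S_d=S_b\cap S_c=\emptyset$.

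Write $\gamma=\mu/\nu$. For the lower version, the machine first asks the oracle whether $S_d$ is empty. If so, it accepts iff $\gamma<1$ and $S_b$ is nonempty, which takes one more query. Otherwise, by~\eqref{eq:bayes}, it must decide whether $(\nu-\mu)|S_a|>\mu|S_d|$. It draws $\rho\in\{0,1\}^\ell$ and an integer $j$ with $\lceil\log_2\nu\rceil$ bits. It accepts if $\rho\in S_a$ and $j<\nu-\mu$; it rejects if $\rho\in S_d$ and $j<\mu$; otherwise it tosses a fair coin. The acceptance probability exceeds $1/2$ exactly when the inequality holds.

For the upper version, the answer is YES iff $(\nu-\mu)|S_b|>\mu|S_c|$, including in the degenerate cases. The same procedure decides this.

For hardness, take a $\s{PEXP}^{\Sigma_k}$ machine with acceptance probability $p(x)$. Obtain $s$ and $\Phi=\forall y\,\neg\Psi$ from Lemma~\ref{lem:transcript}, with $|r|>s$. Let $Z_i(r)$ say that the first $i$ bits of $r$ are zero. Put a new random bit $e$ in front of $r$, and apply Lemma~\ref{lem:encoding} to the $\Pi_{k-1}$ predicate
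\[
\big(e\wedge\Psi(x,r,y)\big)\vee\big(\neg e\wedge Z_{s+1}(r)\big).
\]
By~\eqref{eq:transfer},
\[
\lp(\neg\s{goal})=\tfrac12\,2^{-s}p(x)+\tfrac12\big(1-2^{-s-1}\big)=\tfrac12+2^{-s-1}\big(p(x)-\tfrac12\big).
\]
This exceeds $1/2$ iff $p(x)>1/2$. For the upper version, first exchange the accepting and rejecting states of the machine. Then $\up(\s{goal})$ equals the last expression.
\end{proof}

The bit $e$ is needed because the natural threshold $2^{-s-1}$ has exponentially many digits, so the reduction cannot write it down. The program generates it instead.

Next we consider the assumption that the input is consistent.

\begin{Proposition}\label{prop:consistency}
Without a bound on arity, consistency checking is $\s{coNEXP}^{\s{NP}}$-complete for normal \plp s, and $\s{coNEXP}^{\Sigma_2}$-complete for disjunctive \plp s.
\end{Proposition}
\begin{proof}
The classes are $\Pi_{k+1}^{\s{EXP}}$ for $k=1,2$. Membership holds because consistency is a universal quantifier over total choices followed by a $\Sigma_k$ predicate. For hardness, write a language in $\Pi_{k+1}^{\s{EXP}}$ as $\{x:\forall r\,\exists y\,\Psi(x,r,y)\}$ with $\Psi$ in $\Pi_{k-1}$. Apply Lemma~\ref{lem:encoding} and add
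\begin{equation}\label{eq:clash}
\s{clash}\If\Not\s{clash},\Not\s{goal}.
\end{equation}
This rule removes exactly the stable models that omit $\s{goal}$. So the \plp\ is consistent iff $x$ is in the language.
\end{proof}

Theorem~\ref{thm:exact} uses one probabilistic fact with many variables. If we exclude such facts, counting is absorbed by logical reasoning, whatever the arity of the rules. A similar absorption occurs in probabilistic Datalog$^\pm$ (Ceylan et al., 2016).

\begin{Proposition}\label{prop:ground}
Fix a bound on the number of variables in each probabilistic fact, leave arities unbounded, and assume that the evidence is possible. Then the lower version of inference is $\Pi_k^{\s{EXP}}$-complete and the upper version is $\Sigma_k^{\s{EXP}}$-complete, with $k=1$ for normal and $k=2$ for disjunctive \plp s.
\end{Proposition}
\begin{proof}
There are now only exponentially many total choices. Each of $b$, $d$, $1-a$ and $1-c$ is the weight of a set of total choices defined by a $\Sigma_k$ predicate. A $\Sigma_k^{\s{EXP}}$ machine can guess a subset of each set and verify all its members. In this way it certifies lower bounds on $b,d$ and upper bounds on $a,c$, and some run certifies the exact values.

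The upper version has answer YES iff $(1-\gamma)b>\gamma c$. The lower version has answer NO iff either $\gamma=1$, or $d>0$ and $(1-\gamma)a\leq\gamma d$. Both conditions are preserved when $b,d$ increase and $a,c$ decrease, so they can be tested on the certified bounds. This proves membership.

For hardness, write a language in $\Sigma_k^{\s{EXP}}$ as $\{x:\exists y\,\Psi\}$, where $\Psi$ ignores $r$. Apply Lemma~\ref{lem:encoding} and delete the probabilistic facts. Then $\up(\s{goal})=1-\lp(\neg\s{goal})$ is $1$ if $x$ is in the language, and $0$ otherwise.
\end{proof}

\section{The complexity of inferences: approximations}\label{sec:approx}

Approximation with an additive error corresponds to the following promise problem, the lower version of \emph{approximate inference}:
\begin{description}
\item[Input:] A consistent \plp, conjunctions $\Q$ and $\E$ of ground literals with $\E$ possible, a tolerance $\epsilon=1/K$ with the integer $K\geq2$ in unary, and a rational $\gamma\in[\epsilon,1-\epsilon]$.
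\item[Output:] YES if $\lp(\Q|\E)\geq\gamma+\epsilon$; NO if $\lp(\Q|\E)\leq\gamma-\epsilon$.
\end{description}
The upper version is defined in the same way.

Evidence is known to make approximation $\s{NP}$-hard in Bayesian networks (Dagum \& Luby, 1993). In that setting one compares two counts of the same kind. In~\eqref{eq:bayes} the two counts are of different kinds: $a$ counts a $\Pi_k$ property, whereas $d$ counts a $\Sigma_k$ property. With a $\Sigma_k$ oracle we can therefore estimate $d$ within a small \emph{relative} error, and only $a$ remains to be compared with a known number. This observation gives an upper bound that turns out to be tight.

\begin{Theorem}\label{thm:approx}
Take any of the six families, and let $k$ be its level. At the polynomial scale, the lower version of approximate inference is
\begin{enumerate}
\item[(a)] $\s{BP}\cdot\Pi_k$-complete when there is no evidence;
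\item[(b)] $\s{SBP}^{\Sigma_k}$-complete in general.
\end{enumerate}
At the exponential scale, the classes are $\s{BPEXP}\cdot\Pi_k$ and $\s{SBEXP}^{\Sigma_k}$. The upper versions are complete for the complementary classes. For every fixed $\delta>0$, hardness holds when $\Q$ and $\E$ have at most one literal each, and the probability is promised to be at most $\delta$ or at least $1-\delta$.
\end{Theorem}
\begin{proof}
We use the seeds from the proof of Theorem~\ref{thm:exact}; their length $\ell$ is within a bound at the scale of the family. In the reductions we assume $\delta\leq1/4$, and take $\gamma=1/2$ and $\epsilon=1/4$.

\emph{Membership in (a).} Put $\sigma=W/2^\ell>1/2$. A random string of length $\ell$ belongs to $S_a$ with probability $\sigma a$. Draw $3K^2$ strings, and test whether the fraction of them in $S_a$ exceeds $\sigma\gamma$. As $|\sigma a-\sigma\gamma|\geq\epsilon/2$, Chebyshev's inequality bounds the error probability by $1/3$. The test fails iff there is a large enough set of samples that all lie outside $S_a$. That is a $\Sigma_k$ condition, so the test is in $\Pi_k$.

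\emph{Hardness in (a).} Take a problem in the class, with predicate $\Phi$. Reduce its error to $\delta$ by taking the majority of independent copies. By the argument just given, the majority is still in $\Pi_k$. Now apply~\eqref{eq:transfer}.

\emph{Membership in (b).} Put $A=|S_a|$, $D=|S_d|$ and $\tau=\gamma/(1-\gamma)$. The machine asks the oracle whether $D=0$. If so, the lower probability is $1$, and it accepts. Suppose $D\geq1$. On YES instances, $A\geq(\gamma+\epsilon)(A+D)$, so $(1-\gamma)A\geq\gamma(1+\epsilon)D$. The calculation for NO instances is similar, and we obtain
\begin{equation}\label{eq:gap}
\text{YES}\ \Rightarrow\ A\geq(1+\epsilon)\tau D,\qquad\qquad
\text{NO}\ \Rightarrow\ A\leq(1-\epsilon)\tau D.
\end{equation}
Let $h=\lceil\log_2K\rceil$, $\lambda=2^{-\ell-h}$ and $\eta=\epsilon\lambda/8$.

We estimate $D$ by the hashing method of Stockmeyer (1985). Choose $q=O(K)$ with $16^{1/q}\leq1+\epsilon/8$. For $i=0,\dots,q\ell$, draw a pairwise independent hash function from $q\ell$ bits to $i$ bits, and ask whether it maps some element of the Cartesian power $S_d^q$ to zero. Because $S_d$ is defined by a $\Sigma_k$ predicate, \emph{this question is itself in $\Sigma_k$}.

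Let $i^*$ be the largest $i$ with a positive answer. A union bound shows that $2^{i^*}>16D^q$ has probability at most $1/8$. Chebyshev's inequality, applied to the largest $i$ with $2^i\leq D^q/8$, shows that $2^{i^*}<D^q/16$ has probability at most $1/8$; if there is no such $i$, that event is impossible. Take the median of $O(\log(1/\eta))$ independent values of $2^{i^*/q}$, suitably rounded. This gives a rational $\widehat D\geq1$ such that $|\widehat D-D|\leq\epsilon D/4$ with probability at least $1-\eta$.

A \emph{trial} computes a fresh $\widehat D$, draws $\rho\in\{0,1\}^\ell$, and tosses a coin whose probability of heads is within $\eta$ of $2^{-h}/(\tau\widehat D)$. The latter number is at most one, since $2^{-h}\leq\epsilon\leq\tau$. The trial succeeds if the coin shows heads and the oracle confirms that $\rho\in S_a$. Given $\widehat D$, the probability of success is within $\eta$ of $\lambda A/(\tau\widehat D)$. By~\eqref{eq:gap}, the overall probability $p$ of success satisfies
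\begin{align*}
\text{YES}&\ \Rightarrow\ p\geq\lambda\,\frac{1+\epsilon}{1+\epsilon/4}-2\eta\geq\lambda(1+\epsilon/2)-\lambda\epsilon/4\geq\lambda,\\
\text{NO}&\ \Rightarrow\ p\leq\lambda\,\frac{1-\epsilon}{1-\epsilon/4}+2\eta\leq\lambda(1-3\epsilon/4)+\lambda\epsilon/4=\lambda(1-\epsilon/2).
\end{align*}
The machine runs $2K$ independent trials, and accepts iff all succeed. Put $t=2K(\ell+h)$. Since $(1-\epsilon/2)^{2K}<1/2$, it accepts with probability at least $2^{-t}$ on YES instances and at most $2^{-t-1}$ on NO instances. Its running time is polynomial in $K$, $\ell$ and the length of the padded input, as required.

\emph{Hardness in (b).} Take a machine for a problem in the class, with threshold function $t$. Choose a constant $j$ with $2^{-j}\leq\delta$. Run the machine $2j$ times, and accept iff all runs accept. Lemma~\ref{lem:transcript} then gives $s$ and $\Phi=\forall y\,\neg\Psi$ such that, with $i=s+2jt(x)+j$,
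\[
\text{YES}\ \Rightarrow\ \Pr_r[\Phi]\geq2^{j-i},\qquad\qquad
\text{NO}\ \Rightarrow\ \Pr_r[\Phi]\leq2^{-j-i}.
\]
Take $r$ so long that $i\leq|r|$ and that $i$ is computable in time polynomial in $|r|$. Put a random bit $e$ in front of $r$, and apply Lemma~\ref{lem:encoding} to
\[
\big(e\wedge\Psi(x,r,y)\big)\vee\big(\neg e\wedge\neg Z_i(r)\big).
\]
Let $\Q=\s{first}$ and $\E=\neg\s{goal}$. All stable models satisfy $\Q\wedge\E$ iff $e=1$ and $\Phi(x,r)$ holds. Some stable model satisfies $\neg\Q\wedge\E$ iff $e=0$ and $Z_i(r)$ holds. Hence
\begin{equation}\label{eq:ad}
a=\tfrac12\Pr_r[\Phi],\qquad d=\tfrac12\,2^{-i}>0.
\end{equation}
So the evidence is possible, and $a/d$ is at least $2^j$ on YES instances and at most $2^{-j}$ on NO instances. Accordingly, $a/(a+d)$ is at least $1-\delta$ or at most $\delta$.

\emph{Upper versions.} The membership proofs apply to arbitrary Boolean formulas $\Q$, and the hardness proofs use a single literal. Both therefore transfer through $\up(\Q|\E)=1-\lp(\neg\Q|\E)$, which exchanges YES and NO instances when $\gamma$ is replaced by $1-\gamma$.
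\end{proof}

The theorem limits what sampling can achieve, even when calls to an answer set solver are free. Below, an estimate is required to be accurate with probability at least $2/3$.

\begin{Corollary}
For consistent propositional normal \plp s, a randomized polynomial-time algorithm with an $\s{NP}$ oracle can estimate $\lp(\Q)$ within any inverse-polynomial additive error. Unless the polynomial hierarchy collapses, no such algorithm estimates $\lp(\Q|\E)$ within a fixed additive error below $1/2$.
\end{Corollary}
\begin{proof}
The first claim follows from the sampling procedure in part (a). For the second, such an algorithm would give $\Sigma_2\subseteq\s{SBP}^{\s{NP}}\subseteq\s{BPP}^{\s{NP}}$ by part (b). Then $\Sigma_2\subseteq\s{P}^{\s{NP}}/\mathrm{poly}$, and the theorem of Karp and Lipton (1980), relativized to $\s{NP}$, collapses the hierarchy.
\end{proof}

Now consider \emph{query complexity}, where the \plp\ is fixed and is grounded over its own constants and those in $\Q$ and $\E$. Completeness means membership for every \plp\ and hardness for some \plp.

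\begin{Proposition}\label{prop:query}
For normal \plp s, the query complexity of the lower version of approximate inference is $\s{SBP}^{\s{NP}}$-complete.
\end{Proposition}
\begin{proof}
A fixed \plp\ can be grounded in polynomial time, so membership follows from Theorem~\ref{thm:approx}. For hardness, attach probability $0.5$ to each of $\s{e}$, $\s{coin}(U)$, $\s{random}(U)$, $\s{marked}(U)$, $\s{clause}(C)$, $\s{pos}(U,C)$ and $\s{neg}(U,C)$. Take the rules
\[
\begin{array}{ll}
\s{y}(U)\If\Not\s{ny}(U). & \s{ny}(U)\If\Not\s{y}(U).\\
\s{t}(U)\If\s{random}(U),\s{coin}(U). & \s{t}(U)\If\Not\s{random}(U),\s{y}(U).\\
\s{sat}(C)\If\s{pos}(U,C),\s{t}(U). & \s{sat}(C)\If\s{neg}(U,C),\Not\s{t}(U).\\
\s{bad}\If\s{clause}(C),\Not\s{sat}(C). & \\
\s{goal}\If\s{e},\Not\s{bad}. & \s{goal}\If\Not\s{e},\s{marked}(U),\s{coin}(U).
\end{array}
\]
The representation of clauses follows Cozman and Mau\'a (2017). For each total choice, there is one stable model per assignment to the $\s{y}$ atoms.

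Take $\Phi$ and $i$ from the proof of hardness in Theorem~\ref{thm:approx}(b), with $k=1$. By the Cook--Levin theorem we can build a CNF $\varphi$ such that $\neg\Phi(x,r)$ iff $\exists y\,\varphi(r,y)$. Use one constant per variable and per clause. The evidence consists of $\neg\s{goal}$ and of literals that fix every atom of five predicates: $\s{clause}$, $\s{pos}$ and $\s{neg}$ describe $\varphi$; $\s{random}$ holds exactly for the variables in $r$; and $\s{marked}$ holds exactly for the first $i$ of them. With $\Q=\s{e}$, the values of $a$ and $d$ are those in~\eqref{eq:ad} times a common positive factor. Thus $a/(a+d)$ is unchanged.
\end{proof}

\section{The structure and complexity of credal semantics: function symbols}\label{sec:functions}

With function symbols there may be countably many ground atoms and ground probabilistic facts. We give total choices and interpretations the product topology, and take probability models to be Borel measures. All other definitions are unchanged. Sato (1995) and Riguzzi (2016) handle function symbols when each total choice has a single intended model. Here $\Gamma(\theta)$ may be uncountable, so we must first check that~\eqref{eq:bayes} still holds.

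We need the fact that the relation $I\in\Gamma(\theta)$ is arithmetical, uniformly in the \plp, and hence Borel (compare Marek et al., 1994; Eiter \& Gottlob, 1997). To see this, note that a model $I$ of the reduct is minimal iff, for each $A\in I$, the reduct together with $\{\neg A\}\cup\{\neg B:B\notin I\}$ is unsatisfiable. By compactness, unsatisfiability is witnessed by a finite subset.

The next theorem extends Theorem~14 of Cozman and Mau\'a (2017). Its proof uses measurable selections, as is customary for random sets (Castaldo et al., 2004).

\begin{Theorem}\label{thm:capacity}
Take a consistent disjunctive \plp\ with function symbols. For every Borel set $M$ of interpretations, the set $M_*=\{\theta:\Gamma(\theta)\subseteq M\}$ is measurable in the completion of $\pi$, and $\lp(M)=\pi(M_*)$. This infimum is attained. The set function $\lp$ is infinitely monotone, and~\eqref{eq:bayes} holds.
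\end{Theorem}
\begin{proof}
Let $(M_1,M_2,M_3)$ be a Borel partition of the interpretations. Each set $T_i=\{\theta:\Gamma(\theta)\cap M_i\neq\emptyset\}$ is the projection of a Borel set. It is therefore analytic, and so universally measurable. By the Jankov--von Neumann theorem, there is a universally measurable function $f_i$ on $T_i$ with $f_i(\theta)\in\Gamma(\theta)\cap M_i$ (Kechris, 1995, Theorems 18.1 and 21.10). Let $f(\theta)=f_i(\theta)$ for the least $i$ with $\theta\in T_i$; consistency ensures that such an $i$ exists. The law of $(\theta,f(\theta))$ is a probability model.

For the partition $(M^c,M,\emptyset)$, the set $M_*$ is the complement of $T_1$, and this model gives $M$ probability $\pi(M_*)$. No probability model gives less. Since $(\bigcap_iN_i)_*=\bigcap_i(N_i)_*$ and $(\bigcup_iN_i)_*\supseteq\bigcup_i(N_i)_*$ for Borel sets $N_1,\dots,N_n$, inclusion--exclusion gives
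\[
\lp\Big(\bigcup_iN_i\Big)\geq\sum_{\emptyset\neq J\subseteq\{1,\dots,n\}}(-1)^{|J|+1}\,\lp\Big(\bigcap_{i\in J}N_i\Big).
\]
This is infinite monotonicity.

Every probability model has $\mathbb{P}(\Q\wedge\E)\geq a$ and $\mathbb{P}(\neg\Q\wedge\E)\leq d$. The model built from the partition $(\neg\Q\wedge\E,\ \neg\E,\ \Q\wedge\E)$ attains both bounds. This proves the first formula in~\eqref{eq:bayes} when $d>0$. When $d=0$, a model with $\mathbb{P}(\E)>0$ exists iff $b>0$, and every such model has $\mathbb{P}(\Q|\E)=1$. The second formula follows by negating $\Q$.
\end{proof}

For ordinary programs with function symbols, the existence of a stable model is $\Sigma^1_1$-complete (Marek et al., 1994). Probabilities and conditioning keep inference at the first level of the analytical hierarchy, but consistency moves to the second. Completeness now refers to computable many-one reductions.

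\begin{Theorem}\label{thm:functions}
Consider normal or disjunctive \plp s with function symbols. For consistent \plp s and possible evidence, the lower version of inference is $\Pi^1_1$-complete and the upper version is $\Sigma^1_1$-complete. The same holds for approximate inference, with or without evidence. Consistency checking is $\Pi^1_2$-complete.
\end{Theorem}
\begin{proof}
For membership we use a theorem of Sacks (1969) and Tanaka (see Kechris, 1973): if $C\subseteq\mathbb{N}\times\{0,1\}^{\mathbb{N}}$ is $\Pi^1_1$, then the relation ``the section $C_n$ has uniform measure greater than the rational $q$'' is $\Pi^1_1$ in $(n,q)$.

This applies to $\pi$ as well. Split a sequence of fair bits into one infinite subsequence per ground probabilistic fact. Read each subsequence as a real number in $[0,1]$, and keep the fact iff that number is below its probability. This map is arithmetical and produces $\pi$.

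Each of $a$, $c$, $1-b$ and $1-d$ is the measure of a set defined by a universal quantifier over interpretations followed by an arithmetical condition. So the relations $a>q$, $c>q$, $b<q$ and $d<q$ are $\Pi^1_1$, uniformly in the input. Let $q,q',\eta$ range over the rationals. By Theorem~\ref{thm:capacity}, the lower version has answer YES iff $\gamma<1$ and
\[
(\forall q>0:\ d<q)\ \vee\ \big(\exists q,q':\ a>q\ \wedge\ d<q'\ \wedge\ (1-\gamma)q\geq\gamma q'\big).
\]
The upper version has answer NO iff $(1-\gamma)b\leq\gamma c$, that is, iff
\[
\forall\eta>0\ \exists q,q':\ b<q\ \wedge\ c>q'\ \wedge\ (1-\gamma)q<\gamma q'+\eta.
\]
Both conditions are $\Pi^1_1$, as this class is closed under conjunction, disjunction and number quantifiers. Consistency reads $\forall\theta\,\exists I:I\in\Gamma(\theta)$, which is $\Pi^1_2$.

For hardness, recall that every $\Sigma^1_1$ relation between $x\in\mathbb{N}$ and $r\in\{0,1\}^{\mathbb{N}}$ has the form
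\[
\exists y\in\{0,1\}^{\mathbb{N}}\ \forall i\ \exists j:\ R(x,i,r{\restriction}j,y{\restriction}j),
\]
where $R$ is decidable and ${\restriction}j$ denotes the prefix of length $j$. There is a negation-free normal program whose predicate $\s{test}$ defines $R$ on numerals and reversed lists of bits (T\"arnlund, 1977). Add to it the following, where $\bar x$ is the numeral for $x$:
\[
\begin{array}{l}
\s{nat}(0).\qquad\s{nat}(s(J))\If\s{nat}(J).\qquad0.5::\s{coin}(J).\\
\s{r}(J,1)\If\s{coin}(J).\qquad\s{r}(J,0)\If\Not\s{coin}(J).\\
\s{y}(J,1)\If\Not\s{y}(J,0).\qquad\s{y}(J,0)\If\Not\s{y}(J,1).\\
\s{prefix}(0,[\,],[\,]).\qquad\s{prefix}(s(J),[A|U],[B|V])\If\s{prefix}(J,U,V),\s{r}(J,A),\s{y}(J,B).\\
\s{found}(I)\If\s{prefix}(J,U,V),\s{test}(\bar x,I,U,V).\\
\s{bad}\If\s{nat}(I),\Not\s{found}(I).\qquad\s{goal}\If\Not\s{bad}.
\end{array}
\]
Once the coins and the choices for $\s{y}$ are fixed, the rest of the program is stratified. So each such selection gives one stable model, and there are no others. Let $r$ and $y$ be the selected values at the numerals. The stable model contains $\s{goal}$ iff $\forall i\,\exists j\,R(x,i,r{\restriction}j,y{\restriction}j)$.

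If $R$ ignores $r$, then $\up(\s{goal})=1-\lp(\neg\s{goal})$ is the indicator function of an arbitrary $\Sigma^1_1$ set of numbers $x$. This proves hardness of exact and approximate inference. For general $R$, add the rule~\eqref{eq:clash}. The \plp\ is then consistent iff $\forall r\,\exists y\,\forall i\,\exists j\,R$, and every $\Pi^1_2$ set has this form.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the missing entry in the classification of Cozman and Mau\'a, answered their question on consistency, and extended both answers to disjunctive programs. We have also classified approximate inference, and carried the structure and the complexity of the credal semantics over to function symbols. Table~\ref{tab:summary} lists the results on inference. Exponential counting is needed, as conjectured, but by Proposition~\ref{prop:ground} it enters only through probabilistic facts with many variables.

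\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}\hline
 & Exact & Approximate, no evidence & Approximate\\\hline\hline
Normal, propositional & $\s{PP}^{\s{NP}}$ $\dagger$ & $\s{coAM}$ & $\s{SBP}^{\s{NP}}$\\\hline
Normal, bounded arity & $\s{PP}^{\Sigma_2}$ $\dagger$ & $\s{BP}\cdot\Pi_2$ & $\s{SBP}^{\Sigma_2}$\\\hline
Normal, unbounded arity & $\s{PEXP}^{\s{NP}}$ & $\s{BPEXP}\cdot\Pi_1$ & $\s{SBEXP}^{\s{NP}}$\\\hline
Disjunctive, propositional & $\s{PP}^{\Sigma_2}$ $\ddagger$ & $\s{BP}\cdot\Pi_2$ & $\s{SBP}^{\Sigma_2}$\\\hline
Disjunctive, bounded arity & $\s{PP}^{\Sigma_3}$ $\ddagger$ & $\s{BP}\cdot\Pi_3$ & $\s{SBP}^{\Sigma_3}$\\\hline
Disjunctive, unbounded arity & $\s{PEXP}^{\Sigma_2}$ & $\s{BPEXP}\cdot\Pi_2$ & $\s{SBEXP}^{\Sigma_2}$\\\hline
With function symbols & $\Pi^1_1$ & $\Pi^1_1$ & $\Pi^1_1$\\\hline
\end{tabular}
\caption{Completeness results for lower probabilities. Entries marked $\dagger$ are due to Cozman and Mau\'a (2017), and those marked $\ddagger$ to Mau\'a and Cozman (2020); the others are proved here. The last row and the last column assume possible evidence.}
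\label{tab:summary}
\end{table}

We have not treated aggregates, weak constraints or most probable explanations, and it would be useful to know how they interact with unbounded arity and with approximation. Another natural step is to classify decidable fragments with function symbols.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Azzolini, D., Bellodi, E., \& Riguzzi, F. (2023). Approximate inference in probabilistic answer set programming for statistical probabilities. In \emph{AIxIA 2022}. Springer.
\item Azzolini, D., Mazzotta, G., Ricca, F., \& Riguzzi, F. (2026). Optimal probabilistic answer set programming: Complexity and implementations. arXiv:2611.09022.
\item B\"ohler, E., Gla{\ss}er, C., \& Meister, D. (2006). Error-bounded probabilistic computations between MA and AM. \emph{J. Computer and System Sciences}, 72(6).
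\item Castaldo, A., Maccheroni, F., \& Marinacci, M. (2004). Random correspondences as bundles of random variables. \emph{Sankhy\=a}, 66(3).
\item Ceylan, \.I. \.I., Lukasiewicz, T., \& Pe\~naloza, R. (2016). Complexity results for probabilistic Datalog$^\pm$. In \emph{ECAI}.
\item Cozman, F. G., \& Mau\'a, D. D. (2017). On the semantics and complexity of probabilistic logic programs. \emph{J. Artificial Intelligence Research}, 60. Numbering follows arXiv:1701.09000.
\item Cozman, F. G., \& Mau\'a, D. D. (2020). The joy of probabilistic answer set programming: Semantics, complexity, expressivity, inference. \emph{Int. J. Approximate Reasoning}, 125.
\item Dagum, P., \& Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. \emph{Artificial Intelligence}, 60(1).
\item Eiter, T., Faber, W., Fink, M., \& Woltran, S. (2007). Complexity results for answer set programming with bounded predicate arities and implications. \emph{Annals of Mathematics and Artificial Intelligence}, 51.
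\item Eiter, T., \& Gottlob, G. (1995). On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence}, 15.
\item Eiter, T., \& Gottlob, G. (1997). Expressiveness of stable model semantics for disjunctive logic programs with functions. \emph{J. Logic Programming}, 33(2).
\item Eiter, T., Gottlob, G., \& Mannila, H. (1997). Disjunctive Datalog. \emph{ACM Trans. Database Systems}, 22(3).
\item Gottlob, G., \& Papadimitriou, C. H. (2003). On the complexity of single-rule Datalog queries. \emph{Information and Computation}, 183(1).
\item Hemaspaandra, L. A., \& Vollmer, H. (1995). The satanic notations: Counting classes beyond \#P and other definitional adventures. \emph{SIGACT News}, 26(1).
\item Karp, R. M., \& Lipton, R. J. (1980). Some connections between nonuniform and uniform complexity classes. In \emph{STOC}.
\item Kechris, A. S. (1973). Measure and category in effective descriptive set theory. \emph{Annals of Mathematical Logic}, 5.
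\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kolaitis, P. G., \& Papadimitriou, C. H. (1991). Why not negation by fixpoint? \emph{J. Computer and System Sciences}, 43(1).
\item Lukasiewicz, T. (2007). Probabilistic description logic programs. \emph{Int. J. Approximate Reasoning}, 45(2).
\item Marek, V. W., Nerode, A., \& Remmel, J. B. (1994). The stable models of a predicate logic program. \emph{J. Logic Programming}, 21(3).
\item Mau\'a, D. D., \& Cozman, F. G. (2020). Complexity results for probabilistic answer set programming. \emph{Int. J. Approximate Reasoning}, 118.
\item Papadimitriou, C. H. (1994). \emph{Computational Complexity}. Addison-Wesley.
\item Poole, D. (1993). Probabilistic Horn abduction and Bayesian networks. \emph{Artificial Intelligence}, 64(1).
\item Riguzzi, F. (2016). The distribution semantics for normal programs with function symbols. \emph{Int. J. Approximate Reasoning}, 77.
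\item Sacks, G. E. (1969). Measure-theoretic uniformity in recursion theory and set theory. \emph{Trans. American Mathematical Society}, 142.
\item Sato, T. (1995). A statistical learning method for logic programs with distribution semantics. In \emph{ICLP}.
\item Stockmeyer, L. (1985). On approximation algorithms for \#P. \emph{SIAM J. Computing}, 14(4).
\item T\"arnlund, S.-\AA. (1977). Horn clause computability. \emph{BIT}, 17(2).
\end{list}

\end{document}
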